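# The Price of Distributional Ambiguity in Two-Stage Integer Programs with a Dominating Scenario

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedging against an $L^1$ ball of distributions produces a spectrum of two-stage models, from the risk-neutral program at radius $d=0$ to the robust program at $d=2$. We ask how much harder the middle of this spectrum is than its ends. For nonnegative costs and a known scenario that is worst for every decision, the answer is an approximation factor of exactly $4/(4-2d+d^2)\le 4/3$. One risk-neutral solve attains this factor, and every smaller factor is NP-hard for a class whose risk-neutral version is polynomial. Under the Small-Set Expansion Hypothesis, the same barrier holds for a location problem whose risk-neutral version is a minimum cut. We give the corresponding exact factor for $\phi$-divergence balls. Its supremum over the radius is $e/(e-1)$ for the Burg entropy and $2$ for the Hellinger distance, and it is infinite for the Kullback–Leibler divergence. We then study $L^1$ ambiguity in $T$-period lot-sizing with constant capacity, outsourcing, non-speculative costs and demands in a box. With finitely many scenarios, both ends are polynomial and every rational radius in between is strongly NP-hard. For each fixed intermediate radius, however, there is a randomized polynomial-time approximation scheme that uses only $O(\log T)$ samples.

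*Key words:* stochastic integer programming; distributional ambiguity; approximation threshold; lot-sizing

## 1 Introduction

A two-stage stochastic program fixes a decision $x$, observes a random vector $\xi\in\Omega\subseteq\mathbb R^K$, and then pays the value $Q(x,\xi)$ of a recourse problem:

$$\text{(TSP)}\qquad \min_{x\in X}\ c^\top x+\mathbb E_{\mathbb P}[Q(x,\xi)].$$

When only an estimate $\mathbb P_0$ of the distribution is available, Jiang and Guan [12] propose to solve

$$\text{(RTSP)}\qquad \min_{x\in X}\ R(x):=c^\top x+\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[Q(x,\xi)],$$

where $\mathcal D$ is the $L^1$ ball of radius $d$ around $\mathbb P_0$. For $\varepsilon=d/2<1$ and $Q$ continuous in $\xi$, their reformulation reads

$$R(x)=c^\top x+\min_{\zeta\in\mathbb R}\Big\{(1-\varepsilon)\zeta+\mathbb E_{\mathbb P_0}[Q(x,\xi)-\zeta]^+\Big\}+\varepsilon\sup_{\xi\in\Omega}Q(x,\xi).\tag{1}$$

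The middle term is $1-\varepsilon$ times a conditional value-at-risk (CVaR). As $d$ grows, the model moves from expectation to worst case. They illustrate this with a capacitated lot-sizing problem whose first-stage decisions are binary setups.

For integer decisions, (1) leaves a basic question open. The CVaR term couples the scenarios, and so it can destroy the structure that makes TSP solvable. *If both ends of the spectrum are easy, how hard can the middle be?*

Several lines of research bear on this question. Confidence sets based on $\phi$-divergences are developed in [2, 3]. The closest work is by Linhares and Swamy [15], who approximate two-stage covering problems over total variation and Wasserstein balls. They combine a scenario-wise rounding procedure with an algorithm for a max-min problem, and lose a constant factor. Goerigk, Kasperski and Zieliński [8] approximate CVaR at level $\alpha$ by the expectation, within a factor $1/(1-\alpha)$. Repeated calls to a risk-neutral solver give a nearly optimal *mixture* of decisions [5], whereas RTSP asks for a single decision. To our knowledge, the exact loss has not been determined for these balls.

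Deterministic constant-capacity lot-sizing with outsourcing is polynomial [19], and the polyhedra of related models are studied through mixing sets [6, 9]. We know of no approximation scheme for its $L^1$-ambiguous version.

The contributions of this paper are the following.

- For nonnegative costs with a dominating scenario, we determine the exact approximation factor lost to a $\phi$-divergence ball (Theorems 1 and 2). The algorithm is elementary: solve TSP once, under a contaminated distribution in the sense of Huber [10]. The point is that no polynomial algorithm does better in general, unless P = NP.
- We evaluate this factor for the standard divergences (Proposition 1). In a precise sense, no symmetric divergence is cheaper than $L^1$.
- We classify the lot-sizing model of [12] under constant capacity, non-speculative costs and a box of demands. It is polynomial at the ends and strongly NP-hard between them, and it has a randomized approximation scheme at each fixed intermediate radius (Propositions 2 and 3, Theorem 4). If the box is replaced by a knapsack polytope, no approximation scheme exists unless P = NP.
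- For the same model with a box, we show that $O(\log T)$ samples estimate the objective of all $2^T$ schedules to a fixed relative accuracy at a fixed radius (Theorem 3). The standard bound for finite feasible sets [13] is linear in $T$.

Section 2 treats general programs, Section 3 treats lot-sizing, and Section 4 concludes. Supporting proofs are in the appendices.

## 2 The Price of Ambiguity

This section defines the price, shows that one risk-neutral solve attains it, and proves that it cannot be lowered. Write $F(x,\xi)=c^\top x+Q(x,\xi)$. We assume:

**(A1)** A scenario $\bar\xi\in\Omega$ is given such that $0\le F(x,\xi)\le F(x,\bar\xi)<\infty$ for all $x\in X$ and $\xi\in\Omega$.

The domination holds, for example, when $\Omega$ is a box and $Q$ is nondecreasing in demands or prices.

### 2.1 Confidence Sets

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite on $(0,\infty)$, with $\phi(1)=0$. Put $\phi^\infty=\lim_{t\to\infty}\phi(t)/t$. If $\mathbb P=\mathbb P_a+\mathbb P_s$ is the Lebesgue decomposition with respect to $\mathbb P_0$, define

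$$D_\phi(\mathbb P\|\mathbb P_0)=\int\phi\Big(\frac{d\mathbb P_a}{d\mathbb P_0}\Big)d\mathbb P_0+\phi^\infty\,\mathbb P_s(\Omega),$$

with $\infty\cdot0=0$. For $d>0$, let $\mathcal D$ contain all probability measures on $\Omega$ with $D_\phi(\mathbb P\|\mathbb P_0)\le d$. The choice $\phi(t)=|t-1|$ gives (1), since the adversary moves the cheapest mass $\varepsilon$ to a worst scenario. We use the data-processing inequality [14]: applying one Markov kernel to both arguments does not increase $D_\phi$.

Let $I(p,u)$ be the divergence of Bernoulli$(p)$ from Bernoulli$(u)$, and set

$$g(u)=\max\{p\in[0,1]:I(p,u)\le d\},\qquad \varepsilon=g(0).$$

Because $I$ is jointly convex and lower semicontinuous, the maximum is attained and $g$ is concave, with $g(1)=1$. The *price of ambiguity* is the largest ratio of $g$ to its chord:

$$\kappa=\sup_{0<u<1}\frac{g(u)}{\varepsilon+(1-\varepsilon)u}\in[1,\infty].\tag{2}$$

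### 2.2 Reduction to a Risk-Neutral Program

**Theorem 1** *Assume (A1) and $\kappa<\infty$. Let $\mathbb P_\varepsilon=(1-\varepsilon)\mathbb P_0+\varepsilon\delta_{\bar\xi}$. For every $x\in X$,*

$$\mathbb E_{\mathbb P_\varepsilon}[F(x,\xi)]\le R(x)\le\kappa\,\mathbb E_{\mathbb P_\varepsilon}[F(x,\xi)].$$

*Hence an $\alpha$-approximate solution of TSP under $\mathbb P_\varepsilon$ is an $\alpha\kappa$-approximate solution of RTSP.*

*Proof:* The kernel that sends $0$ to $\mathbb P_0$ and $1$ to $\delta_{\bar\xi}$ maps Bernoulli$(\varepsilon)$ to $\mathbb P_\varepsilon$ and Bernoulli$(0)$ to $\mathbb P_0$. Thus $\mathbb P_\varepsilon\in\mathcal D$, which gives the first inequality.

For the second, we may suppose that $M=F(x,\bar\xi)>0$. Fix $\mathbb P\in\mathcal D$, and put $p=\mathbb E_{\mathbb P}[F]/M$ and $u=\mathbb E_{\mathbb P_0}[F]/M$. The kernel that sends $\xi$ to Bernoulli$(F(x,\xi)/M)$ shows that $I(p,u)\le d$. Therefore $p\le g(u)\le\kappa(\varepsilon+(1-\varepsilon)u)$. Multiply by $M$. ∎

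**Proposition 1** *The price takes the following values, where $0<d<2$ in the first two rows.*

| Divergence | $\phi(t)$ | $\kappa$ | $\sup_d\kappa$ |
|---|---|---|---|
| $L^1$ | $\lvert t-1\rvert$ | $4/(4-2d+d^2)$ | $4/3$ |
| Hellinger | $(\sqrt t-1)^2$ | $1+(1-d/2)^2$ | $2$ |
| $\chi^2$-distance | $(t-1)^2/t$ | $1+1/(3+4d)$ | $4/3$ |
| Burg entropy | $t-1-\log t$ | tends to $e/(e-1)$ as $d\to0$ | $e/(e-1)$ |
| Kullback–Leibler | $t\log t-t+1$ | $\infty$ | $\infty$ |

*In general, $\kappa<\infty$ if and only if $\phi^\infty<\infty$. If $D_\phi$ is symmetric in its arguments and $0<\varepsilon<1$, then $\kappa\ge1/(1-\varepsilon+\varepsilon^2)$, which is the $L^1$ price at the same $\varepsilon$.*

*Proof:* Given in Appendix A. ∎

**Remark 1** *The condition $\phi^\infty<\infty$ lets the adversary charge scenarios of nominal probability zero, which is called "popping" in [2]. It is responsible for the worst-case term in (1). So the term that makes the model conservative also keeps its price finite. Among the divergences in the table, only $L^1$ has a price that tends to $1$ as $d\to0$.*

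### 2.3 Optimality of the Reduction

Besides an unconditional NP-hardness reduction, we give a lower bound for the following *line location problem*. A graph has symmetric weights $w_{vv'}\ge0$ that sum to one over ordered pairs, and $\mu(v)=\sum_{v'}w_{vv'}$. Each vertex $v$ is a facility, to be placed at a site $\sigma(v)\in\{1,\dots,K\}$. The first-stage cost is

$$\Lambda\sum_{v,v'}w_{vv'}|\sigma(v)-\sigma(v')|,$$

where $\Lambda>0$ is given. The recourse cost is $\xi^\top y$, where $y_i=\mu(\sigma^{-1}(i))$ is the load at site $i$ and $\xi\in[0,1]^K$ lists the random site prices. In the binary variables $\mathbf 1\{\sigma(v)>i\}$, TSP is a minimum cut problem [11].

We use the following consequence of [18, Theorem 3.5] and the Gaussian expansion bound noted in [18, Remark 3.4]. Fix $K$ and $\tau\in(0,1/2)$. There is $c_\tau>0$ such that, for all small $\eta>0$, the following cases are NP-hard to distinguish under the Small-Set Expansion Hypothesis [17]:

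- **Yes:** the vertices split into $K$ parts of measure $1/K$, with total weight at most $2\eta$ between different parts.
- **No:** every vertex set of measure in $[\tau,1-\tau]$ has boundary weight at least $c_\tau\sqrt\eta$.

**Theorem 2** *Fix $\phi$, $d>0$ and $1\le\alpha<\kappa$. There are $K$ and a distribution $\mathbb P_0$ on $K$ points of $\Omega=[0,1]^K$ for which the following hold.*

1. *There is a class of programs with binary first stage and linear recourse, satisfying (A1), such that TSP is polynomial for every finitely supported distribution, but approximating RTSP within $\alpha$ is NP-hard.*
2. *Under the Small-Set Expansion Hypothesis, the line location problem is such a class.*

*Proof:* The function $g$ is continuous on $(0,1)$. So we can choose a rational $u=j/K\in(0,1)$ with

$$g(u)>\alpha z_0,\qquad z_0:=\varepsilon+(1-\varepsilon)u.$$

Let $\mathbb P_0$ be uniform on the $K$ cyclic shifts of the vector with $j$ ones followed by $K-j$ zeros. Let $\bar\xi$ be the all-ones vector. For $y$ in the unit simplex, put $W(y)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[\xi^\top y]$. Then

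$$W(1/K,\dots,1/K)\le z_0,\qquad W(y)\ge g(u)\max_i y_i.\tag{3}$$

For the first bound, the uniform load costs $u$ on the support of $\mathbb P_0$ and at most $1$ elsewhere. By data processing, every $\mathbb P\in\mathcal D$ puts mass at most $g(0)=\varepsilon$ outside that support. For the second, rescale $\mathbb P_0$ on the event $\{\xi_i=1\}$ and on its complement so that the event has probability $g(u)$. The result has divergence $I(g(u),u)\le d$.

*Part 1.* Given a 3-CNF formula, take binary variables for a truth assignment, and binary $x_0,\dots,x_K$ with sum one. Require the literals of each clause to sum to at least $x_0$. Let $c=0$ and

$$Q(x,\xi)=\min\{\xi^\top y:\ y_i\ge x_i+x_0/K,\ i=1,\dots,K\}.$$

TSP is solved by setting $x_i=1$ for a coordinate $i\ge1$ of least mean. By (3), the value of RTSP is at most $z_0$ if the formula is satisfiable. Otherwise $x_0=0$ is forced, and the value is at least $g(u)>\alpha z_0$.

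*Part 2.* Choose $\tau$ with $(1-2\tau)g(u)>\alpha z_0$, and set $\Lambda=\lceil1/(c_\tau\sqrt\eta)\rceil$. In the Yes case, place each part at its own site. By (3), the objective is at most $z_0+2\Lambda K\eta$, which tends to $z_0$ as $\eta\to0$.

In the No case, a placement with first-stage cost below $1$ gives every set $\{v:\sigma(v)\le i\}$ a measure outside $[\tau,1-\tau]$. The first $i$ at which this measure exceeds $1-\tau$ has $y_i>1-2\tau$. By (3), the objective is then at least $(1-2\tau)g(u)$. The remaining placements cost at least $1$. For small $\eta$, the two cases therefore differ by a factor greater than $\alpha$. ∎

**Remark 2** *In both classes the robust problem is also polynomial, since it is TSP under $\delta_{\bar\xi}$. For the Kullback–Leibler ball, Theorem 2 excludes every constant factor at every positive radius.*

## 3 Solution Approaches for Risk-Averse Lot-Sizing

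We now show that the lot-sizing model of [12] is hard in the middle of the spectrum, but escapes the barrier of Theorem 2. Throughout, $\mathcal D$ is the $L^1$ ball and $\varepsilon=d/2$. The first stage chooses setups $x\in\{0,1\}^T$ at cost $c^\top x$. Given demands $\xi$, the second stage chooses production $y$, inventory $v$ and outsourcing $p$:

$$\begin{aligned}Q(x,\xi)=\min_{y,v,p\ge0}\ &\sum_{t=1}^T(q_ty_t+h_tv_t+o_tp_t)\\ \text{s.t. }\ &v_{t-1}+y_t+p_t=\xi_t+v_t,\quad y_t\le Cx_t,\quad v_0=v_T=0.\end{aligned}$$

**(A2)** The capacity $C>0$ is constant, all costs are nonnegative, and $q_t+h_t\ge q_{t+1}$ for $t<T$. The set $\Omega\subset\mathbb R^T_+$ is a box with upper corner $\bar\xi$.

The cost condition is the usual non-speculative (Wagner–Whitin) condition, and it holds for stationary costs. We scale $C$ to $1$. All data and samples given to algorithms are rational.

### 3.1 Reformulation and Complexity

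Write $\xi(a,l]=\sum_{a<t\le l}\xi_t$, and let $Y_t=x_1+\dots+x_t$ with $Y_0=0$. We identify a schedule $x$ with $Y$.

**Lemma 1** *Under (A2), one can compute in polynomial time a representation*

$$Q(x,\xi)=\ell(\xi)+\sum_{j=1}^m w_jV_j(Y,\xi),\qquad V_j(Y,\xi)=\max_{a_j\le l\le b_j}\big\{\xi(a_j,l]-Y_l+Y_{a_j}\big\}.\tag{4}$$

*Here $\ell$ is linear with nonnegative coefficients, $m\le2T$, $w_j>0$ and $0\le a_j<b_j\le T$. Both $(a_j)$ and $(b_j)$ are nondecreasing.*

*Proof:* Given in Appendix B. ∎

Each $V_j$ is nonnegative and nondecreasing in $\xi$, so (A1) holds. The next identity is an explicit form of the threshold rounding used in discrete convex analysis [16], and it is closely related to mixing [9].

**Lemma 2** *Let $U$ be uniform on $[0,1)$. For finitely many reals $\alpha_l$ and $\bar Y_l$,*

$$\mathbb E\max_l\{\alpha_l-\lfloor\bar Y_l+U\rfloor\}=\mathbb E\max_l\{\lfloor\alpha_l+U\rfloor-\bar Y_l\}.$$

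*Proof:* Let $U'$ be an independent copy of $U$. The map $y\mapsto\lfloor y+U\rfloor$ has mean $y$, and it commutes with maxima, minima and integer shifts. Hence both sides equal $\mathbb E\max_l\{\lfloor\alpha_l+U'\rfloor-\lfloor\bar Y_l+U\rfloor\}$, as one sees by integrating first over $U'$ or first over $U$. ∎

Call $f(Y)$ *admissible* if it is an affine function plus a nonnegative combination of functions $\max_l\{\alpha_l-Y_l\}$. Its extension

$$\hat f(\bar Y)=\mathbb E f(\lfloor\bar Y+U\rfloor)$$

agrees with $f$ at integer points. By Lemma 2, $\hat f$ is convex and has a linear programming description of polynomial size. The rounding maps the polytope

$$\mathcal Y=\{\bar Y:\ \bar Y_0=0,\ 0\le\bar Y_t-\bar Y_{t-1}\le1\}$$

to schedules, and it has at most $T+1$ outcomes.

**Proposition 2** *Under (A2), TSP is polynomial for every explicitly given finitely supported distribution. So is RTSP for $d\ge2$.*

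*Proof:* The TSP objective $f$ is admissible by (4). Minimize $\hat f$ over $\mathcal Y$ and take the best rounding. For $d\ge2$, use the distribution $\delta_{\bar\xi}$. ∎

With Theorem 1, this gives a $4/3$-approximation at every radius when $\mathbb P_0$ is finitely supported. Exact solution is another matter.

**Proposition 3** *Fix a rational $d\in(0,2)$. Under (A2), with $\mathbb P_0$ finitely supported, RTSP is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP. If the box may be intersected with one budget constraint $\sum_t\xi_t\le\Gamma$, there is no polynomial-time approximation scheme unless P = NP.*

*Proof:* Given in Appendix C. ∎

### 3.2 Sample Size

Let $R_S$ be (1) with $\mathbb P_0$ replaced by the empirical distribution of $S$ independent samples from $\mathbb P_0$. Here $\mathbb P_0$ is any distribution on $\Omega$, for instance the truncated kernel estimate of [12].

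**Theorem 3** *Assume (A2), and let $d\in(0,2)$ and $\beta\in(0,1)$. There is an absolute constant $C_0$ such that, with probability at least $1-\beta$,*

$$|R_S(x)-R(x)|\le\frac{C_0}{d}\sqrt{\frac{\log((T+1)/\beta)}{S}}\;R(x)\qquad\text{for all }x\in\{0,1\}^T.$$

*Proof:* Given in Appendix D. ∎

### 3.3 The Approximation Scheme

With $O(\log T)$ scenarios, we can afford to guess a constant number of bits for each scenario. We use these bits to separate the horizon into blocks, which can then be rounded independently.

**Theorem 4** *Fix $d\in(0,2)$ and $\delta\in(0,1)$. Under (A2), there is an algorithm that draws $O((d\delta)^{-2}\log(T+1))$ samples from $\mathbb P_0$ and runs in time polynomial in the input size. With probability at least $1-1/(T+1)$, it returns a schedule $x$ with $R(x)\le(1+\delta)\min_{x'}R(x')$.*

*Proof:* Let $\eta\le1/4$ be a sufficiently small constant multiple of $d\delta$, up to rounding so that $1/\eta$ is an integer. Put $k=\eta^{-3}$. By Theorem 3, it suffices to approximate $\min R_S$ within $1+O(\eta/\varepsilon)$, where $S=O(\eta^{-2}\log(T+1))$.

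Denote the samples by $\xi^1,\dots,\xi^S$, and set $\xi^0=\bar\xi$. A subscript $s$ denotes evaluation at $\xi^s$. Then

$$R_S=c^\top x+\rho(Q_1,\dots,Q_S)+\varepsilon Q_0,$$

where

$$\rho(y)=\max\Big\{\sum_s\pi_sy_s:\ 0\le\pi_s\le\tfrac1S,\ \sum_s\pi_s=1-\varepsilon\Big\}.$$

Let $Y^*$ minimize $R_S$, with value $z^*$. Divide the value of the $4/3$-approximate schedule by $\varepsilon$ to obtain a number $B$ with

$$Q_0(Y^*)\le B\le 4z^*/(3\varepsilon).$$

We may assume $B>0$. Below, "guess" means enumerate all possibilities, and we analyze the correct guess.

**Step 1: Groups and blocks.** The *mass* of term $j$ in (4) is $w_jV_{j,0}(Y^*)$. The masses sum to at most $B$. Scan the terms in order. Whenever adding a term would raise the mass of the current run above $B/k$, make that term a singleton group and start a new run. This gives $O(k)$ groups, each either a singleton or a *light* run of mass at most $B/k$.

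Mark the indices $0$ and $T$. Also mark $a_j$ and $b_j$ for the first and last term of every group. Guess the groups and the values of $Y^*$ at the marks, and fix $Y$ to those values.

A *block* is a maximal interval of unmarked indices. Since $(a_j)$ and $(b_j)$ are monotone, a block contains left endpoints from at most one group and right endpoints from at most one group. These groups are light.

Split each group into *classes*, according to the block or mark containing $a_j$ and the block or mark containing $b_j$. By monotonicity there are $O(k)$ classes in total.

**Step 2: Separating the blocks.** If $a_j$ and $b_j$ lie in one block, leave $V_j$ unchanged. For any other class, let $t\le t'$ be the first and last marks in $[a_j,b_j]$. They are the same for all terms of the class. Define

$$Z_{l,s}=\xi^s(0,l]-\xi^s(0,t]-Y_l+Y_t,$$

$$L_{j,s}=\max_{a_j\le l\le t}Z_{l,s},\qquad M_s=\max_{t\le l\le t'}Z_{l,s},\qquad N_{j,s}=\max_{t\le l\le b_j}Z_{l,s}.$$

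Thus $V_{j,s}=\max\{L_{j,s},N_{j,s}\}-Z_{a_j,s}$.

Given a level $z_s$ for this class, impose the constraint $M_s\le z_s$ and replace $V_{j,s}$ by

$$\tilde V_{j,s}=\Big[\max\{L_{j,s},z_s\}-Z_{a_j,s}\Big]+\Big[\max_{t'\le l\le b_j}Z_{l,s}-z_s\Big]^+.\tag{5}$$

Each of the two pieces is nonnegative and admissible, and depends on at most one block. (The constant $z_s$ can be written as $(z_s+Y_t)-Y_t$, with $Y_t$ fixed.) The constraint amounts to integer lower bounds on $Y$. Under it, the second piece equals $[N_{j,s}-z_s]^+$, and so

$$\tilde V_{j,s}-V_{j,s}=\operatorname{dist}(z_s,I_{j,s})\ge0,\tag{6}$$

where $I_{j,s}$ is the interval with endpoints $L_{j,s}$ and $N_{j,s}$.

**Step 3: Few levels suffice.** In this step, fix a class and evaluate everything at $Y^*$. As $j$ increases, $L_{j,s}$ does not increase and $N_{j,s}$ does not decrease. Also $M_s\le N_{j,s}$. Hence the number

$$z_s^\circ=\max\Big\{M_s,\ \max_j\min\{L_{j,s},N_{j,s}\}\Big\}$$

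lies in every $I_{j,s}$.

Let $J_j=[Z_{a_j,0},\ \max\{L_{j,0},N_{j,0}\}]$, an interval of length $V_{j,0}$. Let $\nu$ be the measure with density $\sum_jw_j\mathbf 1_{J_j}$. Its total mass $\|\nu\|$ is the mass of the class. We claim that, for every $z$ between $z_0^\circ$ and $z_s^\circ$,

$$\sum_jw_j\operatorname{dist}(z,I_{j,s})\le\nu\big(\text{the interval between }z\text{ and }z_s^\circ\big).\tag{7}$$

Since $\xi^s\le\bar\xi$, we have $Z_{l,s}\le Z_{l,0}$ for $l\ge t$, and $Z_{l,s}\ge Z_{l,0}$ for $l\le t$. Suppose $z\notin I_{j,s}$, and let $z'$ be the point of $I_{j,s}$ nearest to $z$. It lies between $z$ and $z_s^\circ$. To prove (7), it suffices to show that $z,z'\in J_j$. There are two cases.

(i) If $z_0^\circ\le z<z'$, then $z'\le N_{j,s}\le N_{j,0}$. So $N_{j,0}>z_0^\circ$, and $z_0^\circ\in I_{j,0}$ forces $L_{j,0}\le z_0^\circ$. Therefore $Z_{a_j,0}\le z<z'\le N_{j,0}$.

(ii) If $z'<z\le z_0^\circ$, then $z'\ge L_{j,s}\ge Z_{a_j,s}\ge Z_{a_j,0}$. Also $z\le z_0^\circ\le\max\{L_{j,0},N_{j,0}\}$.

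This proves (7).

The endpoints of all $J_j$, and $z_0^\circ$, belong to the known set

$$\{\bar\xi(0,l]-\bar\xi(0,t]+n:\ 0\le l\le T,\ n\in\mathbb Z,\ |n|\le T\}.$$

Divide each gap of this set into $1/\eta$ equal cells. The density of $\nu$ is constant on each gap, so each cell has mass at most $\eta\|\nu\|$.

Let $\mathcal L$ consist of $z_0^\circ$ and the first grid points at which the cumulative mass reaches $i\eta\|\nu\|$, for $i=1,\dots,1/\eta$. Every open interval that avoids $\mathcal L$ has mass at most $2\eta\|\nu\|$. Among the points of $\mathcal L$ between $z_0^\circ$ and $z_s^\circ$, let $z_s$ be the one nearest to $z_s^\circ$. Then $z_0=z_0^\circ$, and

$$z_s\ge\min\{z_0^\circ,z_s^\circ\}\ge M_s,$$

because $z_0^\circ\ge M_0\ge M_s$. So $Y^*$ satisfies the imposed constraints. By (6) and (7), the error of this class is zero in scenario $0$ and at most $2\eta\|\nu\|$ in every other scenario.

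Guess $\mathcal L$ and $z_0,\dots,z_S$ for every class. The total number of guesses is at most

$$\big((T+1)/\eta\big)^{O(k/\eta)}\,(1/\eta)^{O(kS)}=(T+1)^{O(\eta^{-5}\log(1/\eta))}.$$

**Step 4: A linear program.** Let $G_{i,s}$ be the weighted sum of the modified terms of group $i$. Put $H_s=\ell(\xi^s)+\sum_iG_{i,s}$. By Step 3,

$$H_0(Y^*)=Q_0(Y^*),\qquad H_s(Y^*)\le Q_s(Y^*)+2\eta B.$$

With $\bar x_t=\bar Y_t-\bar Y_{t-1}$, solve

$$\begin{aligned}\min_{\bar Y\in\mathcal Y}\ &c^\top\bar x+\rho(\hat H_1,\dots,\hat H_S)+\varepsilon\hat H_0\\ \text{s.t. }\ &\text{the fixed values and integer lower bounds from Steps 1 and 2,}\\ &\hat H_s\le2B\ \text{ for all }s,\qquad \hat G_{i,0}\le B/k\ \text{ for all light groups }i.\end{aligned}$$

This is a linear program of polynomial size. Since $Y^*$ is feasible, its value is at most $z^*+2\eta B$.

**Step 5: Independent rounding.** In each block $r$, round the solution by $Y_l=\lfloor\bar Y_l+U_r\rfloor$, using independent uniform thresholds $U_r$. The marks are integral. So the outcome is a schedule that obeys the lower bounds, and (6) applies to it.

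Let $P_{r,i,s}$ be the part of $G_{i,s}$ that depends on block $r$. For each $r$, at most two groups have such a part. Condition $U_r$ on the event that

$$P_{r,i,0}\le\eta^{-1}\mathbb E[P_{r,i,0}]\quad\text{for these groups,}$$

with expectations taken before conditioning. By Markov's inequality, this event has probability at least $1-2\eta$.

After conditioning, the thresholds remain independent. The mean of any nonnegative function of one block grows by a factor of at most $1/(1-2\eta)$. This applies in particular to each setup cost $c_tx_t$. Moreover, every light group now satisfies

$$G_{i,0}\le B/(k\eta)=\eta^2B=:\theta.$$

The true cost of a light group in scenario $s$ is at most $G_{i,s}$. It is also at most its true cost in scenario $0$, and hence at most $\theta$. Therefore

$$Q_s\le W_s:=\ell(\xi^s)+\sum_{i\text{ singleton}}G_{i,s}+\sum_{i\text{ light}}\min\{G_{i,s},\theta\},\qquad \mathbb E[W_s]\le\frac{\hat H_s}{1-2\eta}.$$

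Resampling $U_r$ changes $W_s$ by at most $2\theta$. It also changes $W_s$ by at most the sum of the old and new values of $\sum_iP_{r,i,s}$. The Efron–Stein inequality [4] thus gives

$$\operatorname{Var}(W_s)\le2\theta\sum_{r,i}\mathbb E[P_{r,i,s}]\le\frac{4\theta B}{1-2\eta}\le8\eta^2B^2.$$

The function $\rho$ is positively homogeneous and satisfies $\rho(y)\le\rho(y')+S^{-1}\sum_s[y_s-y'_s]^+$. It follows that

$$\mathbb E[R_S(Y)]\le\frac{z^*+2\eta B}{1-2\eta}+3\eta B=\big(1+O(\eta/\varepsilon)\big)z^*.$$

Finally, there are only $(T+1)^{O(k)}$ possible roundings. The algorithm evaluates $R_S$ on all of them, for every guess with a feasible linear program, and returns the best schedule. ∎

**Remark 3** *The exponent is large, and Theorem 4 is a complexity result. The practical method suggested here is the single linear program behind Theorem 1 and Proposition 2. For a finitely supported $\mathbb P_0$, its relative error is at most $d/2+O(d^2)$.*

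## 4 Conclusions

With nonnegative costs and a dominating scenario, the computational price of a $\phi$-divergence ball is the ratio (2). It is attained by adding one scenario to the risk-neutral program, and it cannot be improved in general unless P = NP. For the $L^1$ ball it peaks at $4/3$, in the exact middle of the spectrum. Lot-sizing under (A2) is also harder in the middle than at the ends, but it admits a randomized approximation scheme. We leave open whether that scheme extends to time-varying capacities, and whether Part 2 of Theorem 2 follows from P ≠ NP alone.

## Appendix A Proof of Proposition 1

*Proof:* We treat the divergences in turn.

**$L^1$.** Here $g(u)=\min\{u+\varepsilon,1\}$ with $\varepsilon=d/2$. The ratio in (2) increases up to $u=1-\varepsilon$ and then decreases. Its maximum is $1/(1-\varepsilon+\varepsilon^2)=4/(4-2d+d^2)$.

**Hellinger.** Write $d=2-2\cos\theta$ and $u=\sin^2\psi$, with angles in $(0,\pi/2)$. Then $g(u)=\sin^2\min\{\theta+\psi,\pi/2\}$, and the chord equals $\sin^2\theta\cos^2\psi+\sin^2\psi$. The ratio decreases for $\psi\ge\pi/2-\theta$. By the Cauchy–Schwarz inequality,

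$$\sin^2(\theta+\psi)\le(1+\cos^2\theta)(\sin^2\theta\cos^2\psi+\sin^2\psi).$$

Equality holds at $\tan\psi=\sin\theta\cos\theta$, where $\theta+\psi\le\pi/2$. Thus $\kappa=1+\cos^2\theta$.

**$\chi^2$-distance.** Here $I(p,u)=(p-u)^2/(p(1-p))$, so the ratio in (2) is

$$\frac{2u+d+\sqrt{d^2+4du(1-u)}}{2(d+u)}.$$

For $k\ge0$, it is at most $1+k$ exactly when

$$(k^2+d)u^2-(1-2k)(1+k)du+k(1+k)d^2\ge0.$$

At $k=1/(3+4d)$, this quadratic has a double root in $(0,1/2)$. Hence $\kappa=1+k$.

**Burg entropy.** Here $I(p,u)=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$, and the chord is $1-e^{-d}(1-u)$. Let $p=g(u)$ and $\theta=p/(1-p)$. The weighted arithmetic–geometric mean inequality gives

$$\Big(\frac{\theta}{eu}\Big)^u\Big(\frac1{1-u}\Big)^{1-u}\le1+\frac\theta e.$$

Using $I(p,u)\le d$ and $e^u(1-u)\le1$, we obtain

$$e^{-d}(1-u)\le(1-p)\Big(\frac{\theta(1-u)}u\Big)^u\le(1-p)\Big(1+\frac\theta e\Big)=1-p+\frac pe.$$

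So the chord is at least $p(1-1/e)$, and $\kappa\le e/(e-1)$. Conversely, take $d=I(eu,u)=(e-2)u+O(u^2)$ with $u\to0$. Then $g(u)\ge eu$, while the chord is $(e-1)u+O(u^2)$.

**Finiteness.** If $\phi^\infty<\infty$, then $I(p,0)=p\phi^\infty+\phi(1-p)\to0$ as $p\to0$. Hence $\varepsilon>0$ and $\kappa\le1/\varepsilon$. If $\phi^\infty=\infty$, then $\varepsilon=0$. For each fixed $t>1$, we have $I(tu,u)\to0$ as $u\to0$, so $\kappa\ge t$. This covers the Kullback–Leibler row.

**Symmetry.** Exchanging the two outcomes and then the two arguments gives $I(1,1-\varepsilon)=I(0,\varepsilon)=I(\varepsilon,0)\le d$. Thus $g(1-\varepsilon)=1$. Take $u=1-\varepsilon$ in (2). ∎

## Appendix B Proof of Lemma 1

*Proof:* Put $\gamma_t=\sum_{s=t}^Th_s$. After eliminating inventory, the cost is

$$\sum_t\big[(q_t+\gamma_t)y_t+(o_t+\gamma_t)p_t\big]-\sum_t\gamma_t\xi_t.$$

A source in period $t$ can serve demand in any period from $t$ on. The feasible supply vectors are therefore the bases of a flow polymatroid, whose rank function is the largest demand that a set of sources can serve. By the greedy algorithm [7], the minimum of the first sum is $\int_0^\infty u(\lambda)\,d\lambda$. Here $u(\lambda)$ is the demand that cannot be served by sources of adjusted cost at most $\lambda$.

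Define

- $a=a(\lambda)$ as the number of periods with $q_t+\gamma_t>\lambda$;
- $b=b(\lambda)$ as the largest $b\in\{0,\dots,T\}$ such that $o_t+\gamma_t>\lambda$ for all $t\le b$;
- $f=f(\lambda)$ as the number of periods with $\gamma_t>\lambda$.

By (A2), $q_t+\gamma_t$ is nonincreasing. So the available production periods are those after $a$, and unlimited outsourcing first becomes available in period $b+1$. The max-flow min-cut theorem gives

$$u(\lambda)=\xi(0,\min\{a,b\}]+\mathbf 1\{a<b\}\max_{a\le l\le b}\{\xi(a,l]-Y_l+Y_a\}.$$

Also $\sum_t\gamma_t\xi_t=\int_0^\infty\xi(0,f(\lambda)]\,d\lambda$, and $f\le\min\{a,b\}$. Subtracting yields (4), with $\ell(\xi)=\int_0^\infty\xi(f,\min\{a,b\}]\,d\lambda$.

As $\lambda$ decreases, the pair $(a,b)$ starts at $(0,0)$, increases coordinatewise, and changes at most $2T$ times. The weights $w_j$ are the lengths of the intervals on which it is constant with $a<b$. ∎

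## Appendix C Proof of Proposition 3

*Proof:* Take a cubic graph with $n$ vertices and edge set $E$. Create one period for each vertex and one extra period. Set $C=1$, $q_t=0$ and $h_t=o_t=1$. Carrying stock is never cheaper than outsourcing, so $Q(x,\xi)=\sum_t[\xi_t-x_t]^+$.

Let $\Omega=[0,1]^n\times[0,2]$. In the budgeted version, also impose $\sum_t\xi_t\le2$. Put

$$\pi=\min\{\varepsilon,1-\varepsilon\},\qquad \beta=\frac{\pi}{2|E|}=\frac{\pi}{3n}.$$

With probability $1-\pi$, the only demand is one unit in the extra period. With probability $\pi$, the only demands are one unit at each end of a uniformly random edge.

A vertex period has setup cost $c=\beta+\varepsilon$ in the box version and $c=\beta$ in the budgeted version. The extra period has setup cost $cn+3$. Setting it up is worse than setting up exactly the vertex periods, so we may assume it has no setup.

Let $A$ be the set of vertex periods without a setup, and let $e(A)$ count the edges inside $A$. Since

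$$\mathbb P_0\{Q>1\}\le1-\varepsilon\le\mathbb P_0\{Q\ge1\},$$

the minimum in (1) is attained at $\zeta=1$. It equals $1-\varepsilon+2\beta e(A)$. The worst-case cost is $2+|A|$ for the box and $2$ with the budget. In both versions,

$$R(x)=cn+1+\varepsilon-\beta\big(|A|-2e(A)\big).$$

The maximum of $|A|-2e(A)$ is the independence number. From any $A$ we can extract an independent set of at least that size, by deleting one end of each edge inside $A$. Maximum independent set is APX-hard on cubic graphs [1].

All numbers in the instance have polynomially bounded numerators and denominators. Moreover, $R=O(n)$ and distinct values differ by at least $\beta$. This proves the claims for the box.

With the budget, the optimal value is less than $3$ and $\beta n=\pi/3$. A relative error $\delta$ in $R$ thus gives an additive error at most $9\delta n/\pi$ in the independence number. That number is at least $n/4$, so an approximation scheme would contradict [1] unless P = NP. ∎

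## Appendix D Proof of Theorem 3

*Proof:* Schedules with $Q(x,\bar\xi)=0$ have no sampling error. For the others, (4) shows that $Q(x,\cdot)/Q(x,\bar\xi)$ lies in the convex hull of the class $\mathcal G$ of functions

$$\xi\mapsto\xi_t/\bar\xi_t\qquad\text{and}\qquad\xi\mapsto V_j(Y,\xi)/V_j(Y,\bar\xi).$$

We omit functions with a zero denominator, whose numerators vanish on $\Omega$. All members of $\mathcal G$ take values in $[0,1]$.

We first bound the covering numbers of $\mathcal G$. Fix $j$ and $Y$, and write $a=a_j$. For $a\le l\le b_j$, put

$$\lambda_l=\bar\xi(a,l]-Y_l+Y_a,\qquad\Delta_l(\xi)=(\bar\xi-\xi)(a,l],\qquad B=\max_l\lambda_l.$$

Then $V_j=\max_l\{\lambda_l-\Delta_l\}$, and $\Delta_l$ is nonnegative and nondecreasing in $l$. Given an integer $n\ge1$, let $l_i$ be the first index with $\lambda_{l_i}\ge iB/n$, for $i=0,\dots,n$. Define

$$V'(\xi)=\max_{0\le i\le n}\{iB/n-\Delta_{l_i}(\xi)\}.$$

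Clearly $V'\le V_j$. If $l$ attains $V_j(Y,\xi)$, then $\lambda_l\ge0$. Taking $i=\lfloor n\lambda_l/B\rfloor$ gives $l_i\le l$, and hence $V'\ge V_j-B/n$.

The function $V'/B$ is determined by $a$, $l_1,\dots,l_n$ and $B$. Given $a$, the number $B$ has at most $(T+1)^2$ possible values. Therefore $\mathcal G$ has a uniform $1/n$-cover with at most $(T+1)^{n+4}$ elements.

We now use the standard bounds for empirical processes in [4]. Dudley's entropy integral bounds the Rademacher average of $\mathcal G$ by $O(\sqrt{\log(T+1)/S})$. Passing to the convex hull does not change this average. Subtracting $\zeta\in[0,1]$ adds at most $S^{-1/2}$, and taking positive parts is a contraction.

Let $\mathbb P_S$ be the empirical distribution. By symmetrization and the bounded differences inequality, with probability at least $1-\beta$,

$$\sup_{f\in\operatorname{conv}\mathcal G,\ \zeta\in[0,1]}\Big|\mathbb E_{\mathbb P_S}[f-\zeta]^+-\mathbb E_{\mathbb P_0}[f-\zeta]^+\Big|\le\frac{C_0}2\sqrt{\frac{\log((T+1)/\beta)}S}.$$

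In (1), we may restrict $\zeta$ to $[0,Q(x,\bar\xi)]$. So $|R_S(x)-R(x)|$ is at most the right-hand side above times $Q(x,\bar\xi)$. Finally, (1) gives $Q(x,\bar\xi)\le2R(x)/d$. ∎
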